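\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,fullpage}
\usepackage[hidelinks]{hyperref}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\mmse}{mmse}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\Reg}{Reg}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\X}{{\bf X}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}

\title{Tuning the Lasso Is Not Cost-Free:\\ Polynomial Regret via Dual Polytope Projection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lasso is usually solved along a path of regularization parameters, with the aim of predicting as well as the best parameter would. For ridge regression this aim can be met: on every design, some estimator has risk within an additive constant of the optimally tuned risk. In this paper, we show that no such guarantee exists for Lasso. For all large $N$ and $p$, there is an $N\times p$ design with unit-length columns on which \emph{every} estimator, whether or not it is a Lasso solution, exceeds the risk of the optimally tuned Lasso by $\min\{N,p\}^{c}$ for some signal. Here $c>0$ is an absolute constant. If the number of features is unrestricted, the excess can be of order $R^{1/4}/\sqrt{\log R}$ when the optimally tuned risk is at most $R$. The proof builds a dual polytope whose projections reproduce the Bayes estimators of two priors near the detection threshold of a spiked random matrix. The bounds extend to group Lasso. We also show that the worst-case cost of combining $M$ arbitrary estimators computed from the same data is of exact order $\min\{N,\sqrt N\log M\}$.
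\end{abstract}

\section{Introduction}

A sparse regression is rarely fitted with a single value of its regularization parameter. Let $\X=[{\bf x}_1,\ldots,{\bf x}_p]$ be an $N\times p$ design, and suppose that we observe $y=\mu+\varepsilon$, where $\mu=\X\beta$ and $\varepsilon\sim\mathcal N(0,I_N)$. Lasso \cite{Tib96} computes
\begin{equation}\label{eq:lasso}
\beta^*(\lambda)\in\argmin_{\beta\in\R^p}\ \tfrac12|y-\X\beta|^2+\lambda\|\beta\|_1 ,
\end{equation}
where $|\cdot|$ is the Euclidean norm. Screening rules, such as SAFE \cite{EVR12} and the dual polytope projection rules of Wang, Wonka and Ye \cite{WWY15}, make it cheap to solve (\ref{eq:lasso}) on a long grid of parameters. The purpose of that computation is to do as well as the best $\lambda$, which is unknown. To measure how far this is possible, let
\[
R_\lambda(\mu)=\E|\X\beta^*(\lambda)-\mu|^2,\qquad R^*(\mu)=\inf_{\lambda>0}R_\lambda(\mu),
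\]
and define the {\it minimax regret} of tuning by
\begin{equation}\label{eq:regret}
\Reg(\X)=\inf_{\hat\mu}\ \sup_{\mu=\X\beta}\ \big\{\E|\hat\mu(y)-\mu|^2-R^*(\mu)\big\}.
\end{equation}
The infimum is over all estimators, including randomized ones. They know the design and the noise level, have unlimited computing time, and need not return a Lasso solution.

Known results on tuning fall into two groups, according to whether the candidate estimators are {\it linear} or {\it nonlinear} in $y$. The linear case is well understood. One can combine $M$ projections, or more generally $M$ nonexpansive affine estimators, with regret $O(\log M)$ \cite{LB06,DS12,Bel18}. For ordered linear smoothers such as ridge regression, Kneip \cite{Kne94} obtained regret $O(1+\sqrt{R^*})$. Bellec and Yang \cite{BY20} reduced this to an absolute constant, for every design and every grid, and called such tuning {\it cost-free}. In the nonlinear case, most work analyzes particular rules, above all the minimization of Stein's unbiased risk estimate \cite{TR19}. This rule has been studied for orthogonal designs \cite{DJ95} and Gaussian designs \cite{MM21}. For $M$ nonexpansive estimators with risks $O(N)$, Bellec and Zhang \cite{BZ21} bound its regret by $O(\sqrt{NM})$. The history of ridge regression suggests that such polynomial terms might disappear with a better procedure. Indeed, the lower bounds that we know for all estimators, in aggregation \cite{Bel18} and in the Gaussian empirical Bayes problem with light-tailed priors \cite{PW21}, are at most polylogarithmic.

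In this paper, we prove that for Lasso no procedure avoids a polynomial term. Our main result, Theorem \ref{thm:main}, gives designs with unit-length columns for which
\[
\Reg(\X)\ \ge\ \min\{N,p\}^{c}.
\]
When $p$ is unrestricted, Theorem \ref{thm:basic} gives an explicit exponent: the regret can be the fourth root of the optimally tuned risk, up to a logarithm. Both bounds hold even if the oracle chooses between just two known values of $\lambda$. We do not determine the optimal exponent for Lasso. For arbitrary candidate estimators we do find the optimal rate (Theorem \ref{thm:general}).

The difficulty is that an unrestricted estimator can exploit any inefficiency of Lasso. A lower bound therefore needs priors under which Lasso is almost the Bayes estimator. It also needs the data to be nearly indistinguishable under two such priors, although their Bayes estimators are far apart. We find these priors just below the detection threshold of a spiked random matrix, where the Bayes estimator is close to a resolvent. We then use the geometric description in \cite{WWY15} in reverse: we start from the desired estimators and construct a dual polytope whose projections compute them.

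Several ingredients come from earlier work. Log-determinant expansions of subcritical spiked likelihood ratios appear in \cite{OMH13,BL16}, and second moment bounds for them in \cite{PWBM18}. Gribonval \cite{Gri11} observed that posterior means solve penalized least squares problems, generally nonconvex ones. The use of auxiliary variables to describe convex sets with few inequalities follows \cite{Yan91,BN01}.

Section \ref{sec:lasso} proves the two lower bounds for Lasso. Section \ref{sec:ext} treats group Lasso and general estimators, and Section \ref{sec:concl} concludes. Two computations are deferred to the appendix.

\section{Lower Bounds for Lasso via Dual Polytope Projections}\label{sec:lasso}

Section \ref{sub:basics} recalls the dual problem and outlines the argument. Section \ref{sub:poly} constructs the dual polytope, and Section \ref{sub:prior} constructs the priors. We combine them into a fundamental lower bound in Section \ref{sub:basic}. In Section \ref{sub:enh}, we enhance the construction so that it uses only polynomially many features.

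\subsection{Basics}\label{sub:basics}

For matrices, $|\cdot|$ is the Frobenius norm and $\|\cdot\|$ is the operator norm. The letters $c,C$ denote positive absolute constants, and $\poly(L)$ denotes a quantity bounded by $L^C$, for $L\ge2$. A design is {\it standardized} if its columns have unit length.

The dual feasible set of (\ref{eq:lasso}) is $F=\{\theta:|{\bf x}_i^T\theta|\le1,\ i\le p\}$. The dual solution is the projection $\theta^*(\lambda)=P_F(y/\lambda)$, and $y=\X\beta^*(\lambda)+\lambda\theta^*(\lambda)$ \cite[Section 2.1]{WWY15}. Hence
\begin{equation}\label{eq:dual}
\X\beta^*(\lambda)-\mu=\varepsilon-P_{\lambda F}(\mu+\varepsilon).
\end{equation}
Since projections are nonexpansive, $\sqrt{R^*(\mu)}$ is a $1$-Lipschitz function of $\mu$.

For a prior $\pi$ and an estimator $T$, let $r(\pi,T)=\E|T(\mu+\varepsilon)-\mu|^2$ with $\mu\sim\pi$, and let $\mmse(\pi)=\min_Tr(\pi,T)$. The density of $y$ relative to the standard Gaussian law is $\ell_\pi(y)=\E_\pi e^{\ip{\mu}{y}-|\mu|^2/2}$. The posterior mean is $b_\pi=\nabla\log\ell_\pi$, and
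\begin{equation}\label{eq:bayes}
r(\pi,T)=\mmse(\pi)+\E|T(y)-b_\pi(y)|^2 .
\end{equation}
Every prior $\Pi$ on the column space of $\X$ gives $\Reg(\X)\ge\mmse(\Pi)-\int R^*d\Pi$.

{\bf Proximal Interpretation of the Dual Problem} By (\ref{eq:dual}), the Lasso fit is the identity minus a projection. We first work with a larger class. For a convex $G:\R^d\to\R$, let
\[
\prox_G(y)=\argmin_\theta\ \tfrac12|y-\theta|^2+G(\theta),\qquad T_G(y)=y-\prox_G(y),\qquad G^\lambda(\theta)=\lambda G(\theta/\lambda).
\]
We say that $G$ has {\it growth} $L$ if $|G(\theta)|\le L(1+|\theta|^2)$. Its subgradients at $0$ then have norm at most $3L$. The nonexpansive map $\prox_G$ sends them to $0$, so
\begin{equation}\label{eq:growth}
|\prox_G(y)|\le|y|+3L.
\end{equation}
Given priors $\pi_1,\pi_2$, positive weights with $\alpha_1+\alpha_2=1$, and convex functions $G_1,G_2$, define the {\it gap}
\begin{equation}\label{eq:gap}
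\Gamma=\mmse(\alpha_1\pi_1+\alpha_2\pi_2)-\alpha_1r(\pi_1,T_{G_1})-\alpha_2r(\pi_2,T_{G_2}).
\end{equation}
Both lower bounds are obtained in three steps.
\begin{description}
\item[Step 1.] We show that any gap is, up to an additive constant, a lower bound on the regret of some standardized design.
\item[Step 2.] We find priors that are hard to distinguish but have distant posterior means.
\item[Step 3.] We approximate these posterior means by maps $T_G$, which makes the gap large.
\end{description}

\subsection{Designing the Dual Polytope}\label{sub:poly}

\begin{definition}
A {\rm lift} of $G:\R^d\to\R$ with $k$ variables and $s$ inequalities is a representation $G(\theta)=\min\{{\bf c}^Tw:(\theta,w)\in Q\}$, where $Q\subset\R^d\times\R^k$ is defined by $s$ linear inequalities that hold strictly at some point $(0,w)$.
\end{definition}

We turn a lift into a facet of a dual polytope that is very thin in the auxiliary directions.

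\begin{lemma}\label{lem:facet}
Let $G$ have a lift with $k$ variables and $s$ inequalities. Let $(y',y'')$ be a square integrable random vector in $\R^d\times\R^{k+2}$, and let $\delta>0$. There are a standardized design of full row rank, with $d+k+2$ rows and at most $s+2(d+k+1)$ columns, a vector $\mu_0\in\R^{k+2}$ and a number $\kappa>0$ such that
\[
\E\big|P_{\lambda\kappa F}(y',\,y''+\mu_0)-(\prox_{G^\lambda}(y'),\,0)\big|^2\le\delta,\qquad\lambda\in\{1,\tfrac12\}.
\]
\end{lemma}

\begin{proof}
Since $G$ is finite, any inequality of the lift that does not involve $w$ is vacuous, and we drop it. Add a variable $w_0$ and the inequalities $|\theta_i|\le w_0$, $|w_i|\le w_0$, $w_0\le B$. At any fixed argument, the two proximal points are unchanged once $B$ is large. By nonexpansiveness and dominated convergence, it therefore suffices to treat the resulting bounded polytope. After translating $w$, which changes $G$ by a constant, we can write it as
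\[
Q=\{(\theta,w)\in\R^d\times\R^{k+1}:f_i^T\theta+g_i^Tw\le1\ \text{for all }i\},\qquad g_i\ne0.
\]
For $\eta>0$, set $\kappa=\sqrt\eta$, $h_i=\kappa(f_i,g_i/\eta)$ and $Q_\eta=\{(\theta,\eta w):(\theta,w)\in Q\}$. Then $Q_\eta/\kappa=\{v:h_i^Tv\le1\text{ for all }i\}$. Take the unit columns
\[
{\bf x}_0=(0,1),\qquad{\bf x}_i=\frac{(2h_i,\ |h_i|^2-1)}{|h_i|^2+1}.
\]
They span $\R^{d+k+2}$ because $Q$ is bounded. Thus $F$ is compact, and its last coordinate is at most $1$. A point $(v,1)$ belongs to $F$ if and only if
\[
-|h_i|^2\le h_i^Tv\le1\quad\text{for all }i.
\]
On $Q_\eta/\kappa$, the values $h_i^Tv=f_i^T\theta+g_i^Tw$ are bounded independently of $\eta$, whereas $|h_i|^2\ge|g_i|^2/\eta$. For small $\eta$, the top face of $\lambda\kappa F$ is therefore $\lambda Q_\eta\times\{\lambda\kappa\}$.

Let $\mu_0=(-{\bf c}/\eta,A)$. As $A\to\infty$, the projection onto $\lambda\kappa F$ converges to the projection onto this face. The latter is $(\theta,\eta w,\lambda\kappa)$, where $(\theta,w)\in\lambda Q$ minimizes
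\[
\tfrac12|y'-\theta|^2+{\bf c}^Tw-\eta\,\tilde y^Tw+\tfrac12\eta^2|w|^2,
\]
and $\tilde y$ consists of the first $k+1$ coordinates of $y''$. As $\eta\to0$, the last two terms vanish uniformly on $\lambda Q$. Hence $(\theta,\eta w,\lambda\kappa)\to(\prox_{G^\lambda}(y'),0)$. In each of the two limits the projections stay in a fixed bounded set, so both limits also hold in $L^2$.
\end{proof}

Next we place two unrelated estimators on one path. We append coordinates that contain only noise. Their dual variables scale like $1/\lambda$, so a single convex function can use them to read off $\lambda$.

\begin{lemma}\label{lem:switch}
Let $G_1,G_2:\R^d\to\R$ be convex with growth $L\ge\max\{d,2\}$, and let $\E_{\pi_j}|\mu|^4\le L$ for $j=1,2$. Put $\lambda_1=1$ and $\lambda_2=\frac12$. For some $D=\poly(L)$, the function
\[
G(\theta,\zeta)=\max\big\{G_1(\theta),\ 2G_2(\theta/2)+D^{-1/2}\|\zeta\|_1-1.2\sqrt D\big\}
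\]
on $\R^d\times\R^D$ satisfies $r(\pi_j\otimes\delta_0,T_{G^{\lambda_j}})\le r(\pi_j,T_{G_j})+2$ for $j=1,2$.
\end{lemma}

\begin{proof}
We have $G^{1/2}(\theta,\zeta)=\max\{\frac12G_1(2\theta),\ G_2(\theta)+D^{-1/2}\|\zeta\|_1-0.6\sqrt D\}$. Write the data as $(y,\varepsilon')$. The proximal point of the $j$th branch of $G^{\lambda_j}$ is $(\prox_{G_j}(y),\zeta)$, where $\|\zeta-\varepsilon'\|_\infty\le D^{-1/2}$.

The variable $D^{-1/2}\|\varepsilon'\|_1$ has mean $\sqrt{2D/\pi}\in(0.79\sqrt D,0.8\sqrt D)$ and variance at most $1$. By (\ref{eq:growth}), the terms involving $G_1$ and $G_2$ are bounded at this point by $\poly(L)(1+|y|^2)$. By Markov's inequality, the $j$th branch is the larger one there, outside an event of probability $\poly(L)/\sqrt D$. When it is larger, the point is also the proximal point of $G^{\lambda_j}$, and the loss is at most $|T_{G_j}(y)-\mu|^2+1$.

In all cases, the proximal point $(\theta,\zeta)$ of the maximum is the proximal point of some convex combination of the two branches. Thus $|\zeta-\varepsilon'|\le1$ and $|\theta|\le|y|+CL$. By the Cauchy--Schwarz inequality, the exceptional event contributes at most $\poly(L)D^{-1/4}$ to the risk. This is at most $1$ for a suitable $D=\poly(L)$.
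\end{proof}

The two lemmas complete Step 1.

\begin{theorem}\label{thm:embed}
Under the assumptions of Lemma \ref{lem:switch}, let $\Gamma$ be the gap (\ref{eq:gap}).
\begin{enumerate}
\item[(a)] There is a standardized design of full row rank with $\poly(L)$ rows such that $\mmse(\Pi)-\int R^*d\Pi\ge\Gamma-C$. Here $\Pi$ is $\alpha_1\pi_1+\alpha_2\pi_2$ with constant coordinates appended.
\item[(b)] If $G_1$ and $G_2$ have lifts with at most $L$ variables and inequalities, there is a standardized design with $\poly(L)$ rows and columns such that $\Reg(\X)\ge\Gamma-C$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $G$ be as in Lemma \ref{lem:switch}, and suppose first that it has a lift with $k$ variables. Let $\Pi$ be the law of $(\mu,0,\mu_0+\tau v)$, where $\mu\sim\alpha_1\pi_1+\alpha_2\pi_2$, the vector $v\in\R^{k+2}$ is an independent standard Gaussian, and $\tau\ge0$. Apply Lemma \ref{lem:facet} to the data with $\mu_0$ subtracted, taking $\delta$ small.

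When $\mu$ comes from $\pi_j$, bound $R^*$ by $R_{\lambda_j\kappa}$. By (\ref{eq:dual}) and Lemma \ref{lem:switch},
\[
\int R^*d\Pi\le\sum_j\alpha_jr(\pi_j,T_{G_j})+(k+2)+3.
\]
The last $k+2$ coordinates contribute $(k+2)\tau^2/(1+\tau^2)$ to $\mmse(\Pi)$. Therefore
\[
\mmse(\Pi)-\int R^*d\Pi\ \ge\ \Gamma-3-\frac{k+2}{1+\tau^2}.
\]
For (b), join the lifts of $G_1$ and $G_2$, and add $D$ variables for the $|\zeta_i|$ and one for the maximum. This gives a lift of $G$ of polynomial size, and we take $\tau^2=k+2$.

For (a), approximate $G$ locally uniformly by maxima of finitely many supporting affine functions, always including one at the origin. The proximal maps converge pointwise, and hence in $L^2$ by dominated convergence. Each such maximum has a lift with $k=1$, and we take $\tau=0$.
\end{proof}

\subsection{Nearly Critical Priors}\label{sub:prior}

Let $n$ be large. We call a quantity {\it negligible} if it is $O(n^{-A})$ for every fixed $A$. Let $\mathbb H$ be the space of $n\times n$ Hermitian matrices, with inner product $\tr(AB)$ and real dimension $n^2$. A standard Gaussian $Z\in\mathbb H$ is a GUE matrix, and its law is denoted by $\Pb_0$. Set
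\[
\gamma=\log n,\qquad\omega=\frac{n^{1/4}}{\sqrt\gamma},\qquad\bar u=\sqrt n\Big(1-\frac1{2\omega}\Big),\qquad s_0=2\sqrt n+\frac\gamma2 ,
\]
so that $\sqrt n=\gamma\omega^2$. For $a\in[1-2/\omega,\,1-1/\omega]$, put $z_a=\sqrt n(a+1/a)$. Then $z_a-s_0\ge\gamma/2$.

Let $\nu_a$ be the law of $\xi=gg^*$, where $g\in\mathbb C^n$ has density proportional to
\[
\exp\big(-z_a|g|^2+\tfrac12|g|^4\big)\,{\bf 1}\{|g|^2\le\bar u\}.
\]
Let $\Pb_a$ be the law of $Y=\xi+Z$, with likelihood ratio $\ell_a$ and posterior mean $b_a$. Since $|\xi|=|g|^2$, we have $|b_a|\le\sqrt n$, and the quartic term cancels in the likelihood ratio:
\begin{equation}\label{eq:lr}
\ell_a(Y)\ \propto\ \int_{|g|^2\le\bar u}e^{-g^*(z_aI-Y)g}\,dg .
\end{equation}

\begin{lemma}\label{lem:moments}
We have $\E_0\ell_a^2\le2\omega$ and $\E_0\big[(\ell_a^2+|\nabla\ell_a|^2){\bf 1}\{\ell_a>n^2\}\big]=o(1)$.
\end{lemma}

\begin{proof}
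The direction $v=g/|g|$ is uniform on the sphere. A standard complex Gaussian $g_0$ has a uniform direction, independent of its length, and $\E|g_0|^2=n$. For $A\succeq0$ with $\bar u\|A\|<n$, Jensen's inequality gives
\begin{equation}\label{eq:mgf}
\E e^{\ip\xi A}\le\E e^{\bar u\,v^*Av}\le\E e^{(\bar u/n)g_0^*Ag_0}=\det(I-\bar uA/n)^{-1}.
\end{equation}
Let $\xi,\xi'$ be independent draws from $\nu_a$, and let $q=\ip\xi{\xi'}\ge0$. As $\bar u^2/n\le1-3/(4\omega)$, (\ref{eq:mgf}) yields $\E e^{(1+1/(4\omega))q}\le2\omega$. A Gaussian shift gives $\E_0\ell_a^2=\E e^q\le2\omega$ and, for every event $\mathcal B$,
\[
\E_0\big[(\ell_a^2+|\nabla\ell_a|^2){\bf 1}_{\mathcal B}\big]=\E\big[(1+q)e^q\,{\bf 1}\{\xi+\xi'+Z\in\mathcal B\}\big].
\]
Since $1+q\le8\omega e^{q/(8\omega)}$, we have $\E(1+q)e^q\le16\omega^2$, and the contribution of $q>\omega\gamma^2$ is negligible.

If $q\le\omega\gamma^2$, then $\xi+\xi'$ has rank at most two and eigenvalues at most $\bar u+\sqrt q$. Moreover,
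\[
\bar u(\bar u+\sqrt q)/n\le1-\frac3{4\omega}+\omega^{-3/2}\le1-\frac1{2\omega}.
\]
By (\ref{eq:mgf}) with $A=\xi+\xi'$, we get $\E[\ell_a(\xi+\xi'+Z)\mid\xi,\xi']\le4\omega^2$. For $\mathcal B=\{\ell_a>n^2\}$, Markov's inequality bounds the remaining contribution by $64\omega^4/n^2$.
\end{proof}

We use two facts about GUE. First, $\Pb_0(\|Y\|\ge2\sqrt n+s)\le2ne^{-s^2/2}$ for $s>0$ \cite{HT03}. Second, outside an event of negligible probability, the number of eigenvalues of $Y/\sqrt n$ below $s$ differs from $n$ times the semicircle distribution function by at most $n^{1/10}$, for all $|s|\le5$ \cite[Theorem 2.2]{EYY12}. Let $\Omega$ be the event that this estimate holds and $\|Y\|<s_0$. Then $\Pb_0(\Omega^c)$ is negligible. So is $\Pb_a(\Omega^c)\le(2\omega\,\Pb_0(\Omega^c))^{1/2}$.

\begin{lemma}\label{lem:resolvent}
Let $S_a=(z_aI-Y)^{-1}$. There are numbers $k_a>0$ such that, on $\Omega$ and uniformly in $a,a'$,
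\begin{gather}
\tr S_a=a\sqrt n+O(n^{1/10}),\qquad\ip{S_a}{S_{a'}}=\frac{aa'}{1-aa'}+O(n^{1/10}),\label{eq:traces}\\
\ell_a=k_a\det(S_a)\,(1+O(e^{-\omega})),\qquad|b_a-S_a|\le e^{-\omega/4}.\label{eq:post}
\end{gather}
In particular, $\omega/5\le|S_a|^2\le\omega$ on $\Omega$.
\end{lemma}

\begin{proof}
On $[-s_0,s_0]$, the function $1/(z_a-s)$ is increasing with values in $[0,1]$, and so is a product of two such functions. Integration by parts shows that their traces are within $n^{1/10}$ of the semicircle values. The semicircle law has Stieltjes transform $a$ at $a+1/a$, which gives the first formula in (\ref{eq:traces}). The second follows from $S_aS_{a'}=(S_a-S_{a'})/(z_{a'}-z_a)$, and its limit as $a'\to a$, applied to the semicircle integrals.

By (\ref{eq:lr}), the posterior of $g$ is the complex Gaussian law with covariance $S_a$, conditioned on $|g|^2\le\bar u$. Before conditioning, $|g|^2$ is a sum of independent exponential variables whose means are the eigenvalues of $S_a$. These are at most $2/\gamma\le\frac12$, so $\E e^{|g|^2-\tr S_a}\le e^{|S_a|^2}\le e^\omega$. Also $\bar u-\tr S_a\ge\gamma\omega/3$. The conditioning thus removes mass at most $e^{-\omega}$. This proves the first part of (\ref{eq:post}), and the second follows by the Cauchy--Schwarz inequality.
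\end{proof}

To extend the resolvent beyond $\Omega$, let $f_a(s)=1/(z_a-\min\{s,s_0\})$ and $T_a(Y)=f_a(Y)$. The function $f_a$ is nondecreasing, bounded by $1$ and $\frac12$-Lipschitz. By standard properties of spectral functions, $T_a$ is $\frac12$-Lipschitz in the Frobenius norm, and it is the gradient of the convex function $\tr F_a(Y)$, where $F_a(s)=\int_0^sf_a$.

The next lemma completes Step 2.

\begin{lemma}\label{lem:tv}
The total variation distance between $\Pb_a$ and $\Pb_{a'}$ is at most $C\omega|a-a'|$.
\end{lemma}

\begin{proof}
For a Lipschitz map $T$, the second order Stein formula \cite[Theorem 2.1]{BZ21} gives
\[
\E\big(\ip Z{T(Y)}-\operatorname{div}T(Y)\big)^2\le\E|T(Y)|^2+\E|\nabla T(Y)|^2 .
\]
We apply it to $T_a$, conditionally on $\xi\sim\nu_a$. On $\Omega$ we have $T_a=S_a$, with derivative $A\mapsto S_aAS_a$. The eigenvalues of this derivative are the $n^2$ products of two eigenvalues of $S_a$. Writing $\sigma=\tr S_a$, we get $\operatorname{div}T_a=\sigma^2$ and $|\nabla T_a|^2=|S_a|^4\le\omega^2$ on $\Omega$. The right-hand side above is therefore at most $2\omega^2$. Conditioning on $Y$ gives
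\[
\E_a\big[{\bf 1}_\Omega(\ip{Y-b_a}{S_a}-\sigma^2)^2\big]\le2\omega^2 .
\]
On $\Omega$, we have $|\ip{b_a}{S_a}|\le2\omega$ and
\[
\ip Y{S_a}-\sigma^2=z_a\sigma-n-\sigma^2=(\sigma-a\sqrt n)(\sqrt n/a-\sigma).
\]
By (\ref{eq:traces}), the last factor is at least $\gamma\omega$. Hence $\E_a[{\bf 1}_\Omega(\sigma-a\sqrt n)^2]\le C/\gamma^2$. Together with (\ref{eq:post}), this gives $\operatorname{Var}_a(\tr b_a)\le C/\gamma^2$.

By (\ref{eq:lr}), the derivative of $\log\ell_a$ with respect to $z_a$ is $\E_a\tr b_a-\tr b_a(Y)$. Integrating in $z_a$ bounds the total variation distance by $C|z_a-z_{a'}|/\gamma$. Finally, $|dz_a/da|\le C\gamma\omega$.
\end{proof}

\subsection{The Fundamental Lower Bound}\label{sub:basic}

\begin{theorem}\label{thm:basic}
For every sufficiently large $n$, there is a standardized design with $\poly(n)$ rows such that, for every estimator $\hat\mu$, some $\mu=\X\beta$ satisfies
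\[
R^*(\mu)\le6n\qquad\text{and}\qquad\E|\hat\mu-\mu|^2\ \ge\ R^*(\mu)+c\,\frac{n^{1/4}}{\sqrt{\log n}} .
\]
\end{theorem}

\begin{proof}
Let $a=1-1/\omega$ and $a'=1-(1+\delta)/\omega$. By Lemma \ref{lem:tv}, we can fix an absolute constant $\delta\in(0,1)$ such that the densities $p_a,p_{a'}$ of $\Pb_a,\Pb_{a'}$ satisfy $\int_\Omega\min\{p_a,p_{a'}\}\ge\frac12$. By (\ref{eq:traces}),
\[
|S_a-S_{a'}|^2=\frac{\delta^2\,\omega}{2(1+\delta)(2+\delta)}+O(n^{1/10})\quad\text{on }\Omega .
\]
The law of total variance and (\ref{eq:post}) now give
\[
\mmse\Big(\frac{\nu_a+\nu_{a'}}2\Big)-\frac{\mmse(\nu_a)+\mmse(\nu_{a'})}2=\frac12\int\frac{p_ap_{a'}}{p_a+p_{a'}}\,|b_a-b_{a'}|^2\ \ge\ c\,\omega .
\]
By (\ref{eq:bayes}) and (\ref{eq:post}), the difference $r(\nu_a,T_a)-\mmse(\nu_a)$ is negligible. The same holds for $a'$.

The function $\psi(Y)=\frac12|Y|^2-\tr F_a(Y)$ is $\frac12$-strongly convex and has a $1$-Lipschitz gradient, with $\psi(0)=0$ and $|\nabla\psi(0)|\le1$. Let $\psi^*$ be its convex conjugate. Then $G_1=\psi^*-\frac12|\cdot|^2$ is convex with growth $C$, and $\prox_{G_1}=\nabla\psi$. Thus $T_{G_1}=T_a$. Define $G_2$ from $a'$ in the same way. With priors $\nu_a,\nu_{a'}$ and equal weights, the gap is at least $c\,\omega$.

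Theorem \ref{thm:embed}(a) gives a design and a prior $\Pi$ with $\mmse(\Pi)-\int R^*d\Pi\ge c\,\omega$. Every estimator therefore has excess risk at least $c\,\omega$ somewhere on the support of $\Pi$. Since $\mmse(\Pi)\le n$, some point of the support has $R^*\le n$. The support has diameter at most $\sqrt{2n}$, and $\sqrt{R^*}$ is $1$-Lipschitz. Hence $R^*\le6n$ on all of it.
\end{proof}

\subsection{The Enhanced Lower Bound with Polynomially Many Features}\label{sub:enh}

Theorem \ref{thm:basic} approximates a spectral function by its supporting hyperplanes, which may take exponentially many features. It thus leaves room for a regret that is polylogarithmic in $N$ and $p$. To rule this out, we spread the signal thinly over many independent blocks and add a Gaussian component. In each block, the Bayes estimator becomes a very small perturbation of $y/2$. We show that such a perturbation can be realized with a small lift.

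From now on $a=1-1/\omega$ and $\ell=\ell_a$. Put $V=\E_0\ell^2$ and $W=\E_0|\nabla\ell|^2$. Lemma \ref{lem:moments} and the bound $|\nabla\ell|\le\sqrt n\,\ell$ give
\begin{equation}\label{eq:tail}
\E_0\big[(\ell^2+|\nabla\ell|^2)\,{\bf 1}\{Y\notin\Omega\text{ or }\ell>n^2\}\big]=o(1).
\end{equation}
On $\Omega$ we have $|\nabla\ell|^2=\ell^2|b_a|^2\ge\ell^2\omega/6$. Consequently,
\begin{equation}\label{eq:WV}
1\le V\le2\omega,\qquad W\ge\omega V/7 .
\end{equation}

\subsubsection{Computing the Likelihood Ratio via Rotations}

\begin{definition}
A {\rm rotation program} of size $m$ is a function $h(Y)=\ip{{\bf c}}{U_m(Y)\cdots U_1(Y)v_0}$ on $\mathbb H$. The real vectors ${\bf c}$ and $v_0$ have dimension and norm at most $m$. Each $U_k(Y)$ rotates one pair of coordinates by an angle $\vartheta_k(Y)$, where $\vartheta_k$ is a linear form of norm at most $m$.
\end{definition}

\begin{lemma}\label{lem:rot}
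There is a rotation program $h$ of size $\poly(n)$ such that $|h-\log\det S_a|+|\nabla h-S_a|\le n^{-4}$ on $\Omega$.
\end{lemma}

The proof, given in Appendix A1, combines a Fourier expansion with the Lie product formula.

\subsubsection{Obtaining a Convex Function via Telescoping}

Rotations preserve length. This lets us pass convexity along a long program with only a polynomial loss. We say that $G$ is {\it simple} if it is the minimum, over auxiliary variables in a box, of a sum of convex terms, each depending on at most five linear forms of all the variables. We also require the following to be $\poly(n)$: the number of variables and terms, the size of the box, the norms of the forms, the Lipschitz constants of the gradients of the terms, and the growth of $G$.

\begin{lemma}\label{lem:simple}
There are $t\in(0,1/n]$ with $1/t=\poly(n)$, a map $u:\mathbb H\to\mathbb H$, and a simple convex function $G$ on $\mathbb H$ such that
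\[
T_G(\sqrt2\,Y)=\frac{Y+t\,u(Y)}{\sqrt2},\qquad t\sup|u|^2\le1,\qquad\E_0|u-\nabla\ell|^2\le1 .
\]
\end{lemma}

\begin{proof}
Let $h$ be the program of Lemma \ref{lem:rot}, of size $m$. Let $\varphi$ be the convex function with $\varphi(0)=0$ and $\varphi'(s)=\min\{k_ae^s,2n^2\}$. Both $\varphi$ and $\varphi'$ are $2n^2$-Lipschitz. Write $\Theta=\sqrt2\,\theta$ and define
\begin{equation}\label{eq:G}
G(\theta)=\frac{|\Theta|^2}4+t\min_{v_1,\ldots,v_m}\Big\{\varphi(\ip{{\bf c}}{v_m})+\rho\sum_{k=1}^m|v_k-U_k(\Theta)v_{k-1}|^2\Big\},
\end{equation}
where all coordinates of the $v_k$ range over $[-2m,2m]$. We first choose $\rho$, and then $1/t$, to be sufficiently large powers of $n$. The function $G$ has growth $\poly(n)$.

{\it Convexity.} Let $\Lambda=100\rho^2m^2$. By telescoping, the function minimized in (\ref{eq:G}), including its first term, equals up to a constant
\begin{align*}
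&\Big[\frac{|\Theta|^2}4-t\Lambda\sum_k\vartheta_k^2\Big]+t\,\varphi(\ip{{\bf c}}{v_m})\\
&\quad+t\sum_k\Big[\rho|v_k-U_kv_{k-1}|^2+(m-k+1)|v_{k-1}|^2-(m-k)|v_k|^2+\Lambda\vartheta_k^2\Big].
\end{align*}
If $t\Lambda m^3\le\frac14$, the first bracket is a sum of squares of linear forms. Each remaining bracket splits into one term for the rotated pair and one term for each other coordinate. These terms depend on at most five linear forms. Appendix A2 checks that they are convex on the box when $\rho\ge6m^2$. Hence $G$ is convex and simple.

{\it The proximal map.} Use the variables $e_k=v_k-U_kv_{k-1}$. Then
\[
\ip{{\bf c}}{v_m}=H(\Theta,e):=h(\Theta)+\sum_k\ip{{\bf c}}{U_m\cdots U_{k+1}e_k}.
\]
Computing $\prox_G(\sqrt2\,Y)$ amounts to minimizing
\[
\tfrac12|\Theta-Y|^2+t\big(\varphi(H(\Theta,e))+\rho|e|^2\big).
\]
Ignore the box for the moment. This function is coercive, so it has a minimizer. Stationarity in $e$ gives $|e|\le n^2m^{3/2}/\rho\le1/m$. Therefore $|v_k|\le m+1$, and the minimizer lies in the box. Stationarit in $\Theta$ gives
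\[
\Theta=Y-t\,u(Y),\qquad u(Y):=\varphi'(H(\Theta,e))\,\nabla_\Theta H(\Theta,e),
\]
which is the stated formula for $T_G$.

The matrices $U_k$ are orthogonal, so the first and second derivatives of $H$ are bounded by $\poly(m)$ for $|e|\le1$. It follows that
\[
|u|\le\poly(n),\qquad|u(Y)-\varphi'(h(Y))\nabla h(Y)|\le\poly(n)\,(1/\rho+t),
\]
with bounds independent of $\rho$ and $t$. We choose these par so that the last difference is $o(1)$ and $t\sup|u|^2\le1$.

{\it Accuracy.} By Lemmas \ref{lem:resolvent} and \ref{lem:rot}, we have $|u-\nabla\ell|=o(1)$ on $\Omega\cap\{\ell\le n^2\}$, and $|u|\le3|\nabla\ell|+o(1)$ on $\Omega\cap\{\ell>n^2\}$. The quantity $\E_0[|u|^2{\bf 1}_{\Omega^c}]$ is negligible. Thus (\ref{eq:tail}) gives $\E_0|u-\nabla\ell|^2=o(1)$.
\end{proof}

\subsubsection{The Main Theorem}

\begin{theorem}\label{thm:main}
There is an absolute constant $c>0$ such that, for all sufficiently large $N$ and $p$, some standardized design $\X\in\R^{N\times p}$ has
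\[
\Reg(\X)\ \ge\ \min\{N,p\}^{c}.
\]
\end{theorem}

\begin{proof}
Take $t$, $u$ and $G$ from Lemma \ref{lem:simple}. Let $K=\lfloor1/(t^2V)\rfloor$, so that $\frac12\le Kt^2V\le1$, and let $\alpha=1/12$.

{\it A diluted signal.} Consider estimating $\xi\in\mathbb H^K$ from $Y=\xi+Z$. With probability $1-\alpha$, we take $\xi=0$. With probability $\alpha$, the blocks of $\xi$ are independent with law $(1-t)\delta_0+t\nu_a$. An oracle that is told which case holds can answer $0$ in the first case and $(t\,u(Y_i))_{i\le K}$ in the second.

In the second case, $\E\ip{\xi_i}{u(Y_i)}=t\,\E_0\ip{\nabla\ell}u$ and $\E|u(Y_i)|^2\le\E_0|u|^2+1$. The oracle's risk is therefore smaller than $\E|\xi|^2$ by at least
\[
\alpha Kt^2\big(2\E_0\ip{\nabla\ell}u-\E_0|u|^2-1\big)=\alpha Kt^2\big(W-\E_0|u-\nabla\ell|^2-1\big)\ \ge\ \tfrac12\alpha Kt^2W .
\]
The likelihood ratio of the second case is $\mathcal L=\prod_i\big(1+t(\ell(Y_i)-1)\big)$. The Bayes estimator, which is not told the case, has risk smaller than $\E|\xi|^2$ by only
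\[
\E_0\frac{\alpha^2|\nabla\mathcal L|^2}{1-\alpha+\alpha\mathcal L}\ \le\ \frac{\alpha^2}{1-\alpha}\,Kt^2W\big(1+t^2(V-1)\big)^{K-1}\ \le\ 3\alpha^2Kt^2W .
\]
By (\ref{eq:WV}), the Bayes risk exceeds the oracle's risk by at least $Kt^2W/48\ge\omega/672$.

{\it Adding a Gaussian component.} Let $\mu=\sqrt2\,\xi+\zeta$ with $\zeta$ an independent standard Gaussian, and let $\pi_1,\pi_2$ be the laws of $\mu$ in the two cases. Then $y=\mu+\varepsilon=\sqrt2\,Y$, where $Z=(\zeta+\varepsilon)/\sqrt2$. Every estimator of $\mu$ can be written as $(Y+\hat\xi(Y))/\sqrt2$, and its error is
\[
\frac{\hat\xi(Y)-\xi}{\sqrt2}+\frac{\varepsilon-\zeta}2 .
\]
The last term is centered and independent of $(\xi,Y)$. Thus differences of risks for $\mu$ are half of those for $\xi$. The two answers of the oracle correspond to $T_{G_1}$ and $T_{G_2}$, where $G_1(\theta)=\frac12|\theta|^2$ and $G_2(\theta)=\sum_iG(\theta_i)$. With weights $1-\alpha$ and $\alpha$, the gap is at least $\omega/1344$.

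{\it Passing to lifts.} Both $G_j$ are simple. Let $B$ be a large power of $n$. Replace each term of $G_j$ by the maximum of its tangent planes on a grid. The grid covers the values that the linear forms of the term take when $|\theta|\le B$ and the auxiliary variables lie in their box. These values lie in dimension at most five. Hence $\poly(n)$ grid points per term give a convex function $\tilde G_j\le G_j$ with $G_j-\tilde G_j\le1/B$ on $\{|\theta|\le B\}$. One more variable per term gives a lift of $\tilde G_j$ of size $\poly(n)$.

Since $2\tilde G_j(0)-G_j(-\theta)\le\tilde G_j(\theta)\le G_j(\theta)$, both functions have growth $L=\poly(n)$, with $L$ independent of $B$. By (\ref{eq:growth}) and strong convexity of the proximal objective, their proximal maps differ by at most $2/\sqrt B$ when $|y|\le B-3L-1$. They always differ by at most $2|y|+6L$. For a large enough power $B$, replacing $G_j$ by $\tilde G_j$ therefore changes the gap by at most $1$.

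Theorem \ref{thm:embed}(b) now gives a standardized design with at most $n^C$ rows and columns and with $\Reg(\X)\ge n^{1/5}$. Take the largest $n$ with $n^C\le\min\{N,p\}$, then append zero rows and repeat columns to reach size $N\times p$. This changes neither the Lasso risks nor the Bayes risk.
\end{proof}

\begin{remark}
The exponent $c$ is small, and we have not optimized it. The designs in Theorems \ref{thm:basic} and \ref{thm:main} have strongly correlated columns. The theorems rule out guarantees that hold for every design with leading constant one, as the guarantee of \cite{BY20} does. They do not rule out guarantees for restricted designs, or bounds with a leading constant larger than one.
\end{remark}

\section{Extensions to Group Lasso and General Estimators}\label{sec:ext}

\subsection{Group Lasso and Nonexpansive Estimators}

Group Lasso \cite{YL06} uses the penalty $\lambda\sum_g\sqrt{n_g}\,|\beta_g|$, where $n_g$ is the size of group $g$. Its fit satisfies (\ref{eq:dual}) with the dual feasible set $\{\theta:|\X_g^T\theta|\le\sqrt{n_g}\text{ for all }g\}$ \cite[Section 3.1]{WWY15}. If $\X_g$ consists of $n_g$ copies of ${\bf x}_g$, this set is $F$. This proves the first statement below. The second is contained in the proof of Theorem \ref{thm:basic}, with the estimators $T_a$ and $T_{a'}$.

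\begin{corollary}
Theorems \ref{thm:basic} and \ref{thm:main} hold for group Lasso with any prescribed group sizes, where $p$ is the number of groups. Moreover, in every large dimension $N=n^2$ there are two nonexpansive estimators such that every estimator exceeds the smaller of their risks by $cN^{1/8}/\sqrt{\log N}$ at some $\mu$.
\end{corollary}

Thus the $O(\log M)$ bound for nonexpansive affine estimators \cite{Bel18} fails for nonlinear ones already at $M=2$.

\subsection{The Optimal Rate for General Estimators}

For measurable maps $T_1,\ldots,T_M:\R^N\to\R^N$, define the minimax regret as in (\ref{eq:regret}), with $\mu$ ranging over $\R^N$ and $R^*(\mu)=\min_j\E|T_j(y)-\mu|^2$. Let $\mathcal A(N,M)$ be its supremum over all such maps. No continuity is assumed, and no second sample is available.

\begin{theorem}\label{thm:general}
For all $M\ge2$ and all sufficiently large $N$,
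\[
c\min\{N,\sqrt N\log M\}\ \le\ \mathcal A(N,M)\ \le\ \min\{N,\sqrt{2N}\,(2+\log M)\}.
\]
\end{theorem}

In particular, the best Lasso on a grid of $M$ parameters can be matched up to $O(\sqrt N\log M)$ on every design. The upper bound uses a form of the relation between information and estimation error \cite{GSV05}. The lower bound uses the classical random coding and soft covering arguments \cite{HV93}.

\begin{proof}
{\it Upper bound.} The estimator $y$ has regret at most $N$. For the other bound, let $\mu$ have a finitely supported prior $\pi$, and let $J=J(\mu)$ be the index of a best candidate. Put $b=\E[\mu\mid y]$, $b_j=\E[\mu\mid y,J=j]$ and $\psi_j=\log\Pb(J=j\mid y)$. Then $\nabla\psi_j=b_j-b$ and $\E[b_J\mid y]=b$. Gaussian integration by parts gives
\[
\E\big[(|\varepsilon|^2-N)\psi_J(y)\big]=\E\ip{\varepsilon}{b_J-b}=\E\ip{y-b_J}{b_J-b}=-\E|b_J-b|^2 .
\]
Also $\Pb(-\psi_J>\log M+s)\le e^{-s}$ for $s\ge0$. By the Cauchy--Schwarz inequality,
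\[
\mmse(\pi)-\int R^*d\pi\le\E|b_J-b|^2\le\sqrt{2N}\,(\sqrt2+\log M).
\]
By the minimax theorem, for every finite set of means some estimator attains the claimed bound on that set. Fix a mean $\mu_0$ with $R^*(\mu_0)<\infty$; if there is none, the claim is trivial. Each risk is convex and, by Fatou's lemma, lower semicontinuous as a function of the estimator in $L^2(\mathcal N(\mu_0,I))$. Weak compactness of balls in this space yields one estimator that works for all means.

{\it Lower bound.} Draw $K$ independent standard Gaussian points in $\R^N$. Let $m(K)$ be the expected Bayes risk of the uniform prior on them. Split $MK$ such points into $M$ equal groups, and let $T_j$ be the Bayes estimator for group $j$. This shows that
\begin{equation}\label{eq:tele}
\mathcal A(N,M)\ge m(MK)-m(K).
\end{equation}
If $\mu'$ is a draw from the posterior, then $m(K)=\frac12\E|\mu-\mu'|^2$. Let $i(x,y)$ be the log-ratio of the densities of $\mathcal N(x,I)$ and $\mathcal N(0,2I)$ at $y$. The posterior weight of a point $x$ is proportional to $e^{i(x,y)}$. The variable $i(\mu,y)$ has mean $I_0=\frac N2\log2$ and variance at most $2N$. Given $(\mu,y)$, the weights of the other points are independent with mean one. Let $A$ be a large constant.

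Suppose that $\log K\le I_0-A\sqrt N$. By the inequalities of Chebyshev and Markov, with probability $1-O(A^{-2})$ the point $\mu$ is the only one with $i(x,y)>I_0-A\sqrt N/2$. The same is true of $\mu'$, so $\Pb(\mu'\ne\mu)=O(A^{-2})$. By the Cauchy--Schwarz inequality, $m(K)\le CN/A\le N/256$.

Suppose that $\log K\ge I_0+A\sqrt N$, and put $\tau=e^{I_0+A\sqrt N/2}$. Given $y$, the weight of another point, replaced by $0$ if it exceeds $\tau$, has mean $\Pb(i(\mu,y)\le\log\tau\mid y)$ and variance at most $\tau$. With probability $1-O(A^{-2})$, this mean is at least $\frac12$ and the weight of $\mu$ is at most $\tau=o(K)$. Chebyshev's inequality then shows that the total weight is at least $K/5$ with probability $1-o(1)$.

The expected weight of the other points within distance $\sqrt N/4$ of $\mu$ is at most $K$ times the $\mathcal N(y/2,I/2)$ measure of that ball. This is at most $K\,\Pb(\chi_N^2\le N/8)=o(K)$. Hence $|\mu-\mu'|>\sqrt N/4$ with probability at least $\frac14$, and $m(K)\ge N/128$.

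Starting from $K=\lfloor e^{I_0-A\sqrt N}\rfloor$, we reach the second regime after at most $\lceil(2A\sqrt N+1)/\log M\rceil$ multiplications by $M$. Summing (\ref{eq:tele}) over these steps completes the proof.
\end{proof}

\section{Conclusion}\label{sec:concl}

We have shown that tuning Lasso, unlike tuning ridge regression, has a polynomial statistical cost on some standardized designs, and that no estimator avoids this cost. The proof rests on the projection form of the dual problem: a suitable dual polytope makes two points of one Lasso path nearly Bayes optimal for two priors that the data cannot reliably separate. The same bounds hold for group Lasso, and for general estimators we have found the optimal rate. The optimal exponent for Lasso remains open. It would also be interesting to know which conditions on the design restore a polylogarithmic regret.

\appendix
\section*{Appendix A.}

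This appendix contains the two computations used in Section \ref{sub:enh}.

\subsection*{A1. Proof of Lemma \ref{lem:rot}}

Multiply $-\log(z_a-s)$ by a smooth cutoff that equals $1$ on $[-s_0,s_0]$ and vanishes outside $[-s_0-1,s_0+1]$. Extend the product with period $6\sqrt n$. Its derivatives up to order three are $O(\log n)$, so its $j$th Fourier coefficient is at most $\poly(n)/|j|^3$. Truncating the series gives a trigonometric polynomial
\[
P(s)=\operatorname{Re}\sum_jc_je^{i\tau_js}
\]
that approximates $-\log(z_a-s)$ and its derivative within $n^{-6}$ on $[-s_0,s_0]$. The number of terms, the coefficients and the frequencies are $\poly(n)$. On $\Omega$, the function $\tr P(Y)$ and its gradient $P'(Y)$ are within $n^{-5}$ of $\log\det S_a$ and $S_a$, respectively.

Write $Y=\sum_lY_lE_l$ in the orthonormal basis formed by the matrices $e_je_j^T$, $(e_je_k^T+e_ke_j^T)/\sqrt2$ and $i(e_je_k^T-e_ke_j^T)/\sqrt2$. We use the Lie product formula, as in Hamiltonian simulation \cite{Llo96}. Its standard error bound for Hermitian matrices is
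\[
\Big\|\Big(\prod_le^{i\tau Y_lE_l/r}\Big)^r-e^{i\tau Y}\Big\|\le\frac{\tau^2(\sum_l|Y_l|)^2}r .
\]
Both matrices on the left have second derivatives of norm at most $\tau^2n^2$ along any unit direction in $\mathbb H$, whatever the value of $r$. A scalar function bounded by $\delta$ on a unit interval, with second derivative bounded by $B\ge\delta$, has derivative $O(\sqrt{\delta B})$. Thus, for some $r=\poly(n)$, replacing every $e^{i\tau_jY}$ by its product changes $\tr P(Y)$ and its gradient by at most $n^{-5}$ on $\Omega$.

Each factor $e^{i\tau Y_lE_l/r}$ acts on $\mathbb C^n=\R^{2n}$ by at most two rotations of coordinate pairs, with angles linear in $Y$. Run the product for each frequency, and for each of the $n$ basis vectors in the trace, on a separate block of coordinates. Collecting the coefficients $c_j$ in the vector ${\bf c}$ gives the required rotation program. \qed

\subsection*{A2. Convexity of the Local Terms}

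Let $U(\vartheta)$ be the rotation of $\R^2$ by $\vartheta$, let $0\le j\le m$ be an integer, and put $B=3m$. We show that
\[
\chi(\vartheta,v,w)=\rho|w-U(\vartheta)v|^2+(j+1)|v|^2-j|w|^2+\Lambda\vartheta^2
\]
is convex on $\{|v|,|w|\le B\}$ when $\rho\ge6m^2$ and $\Lambda=100\rho^2m^2$. The terms for coordinates that are not rotated are restrictions of $\chi$ with $\vartheta=0$.

Differentiate along a line with direction $(\dot\vartheta,\dot v,\dot w)$, and let $e=w-U(\vartheta)v$. Then
\[
\tfrac12\ddot\chi=\rho|\dot e|^2+\rho\ip e{\ddot e}+(j+1)|\dot v|^2-j|\dot w|^2+\Lambda\dot\vartheta^2 .
\]
We have $|e|\le2B$, $|\ddot e|\le2|\dot\vartheta||\dot v|+B\dot\vartheta^2$ and $|\dot w|\le|\dot v|+|\dot e|+B|\dot\vartheta|$. Young's inequality gives
\begin{align*}
\rho|\ip e{\ddot e}|&\le\tfrac12|\dot v|^2+(8\rho^2+2\rho)B^2\dot\vartheta^2,\\
j|\dot w|^2&\le(j+\tfrac12)|\dot v|^2+6m^2(|\dot e|^2+B^2\dot\vartheta^2).
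\end{align*}
Since $\rho\ge6m^2$ and $\Lambda\ge(8\rho^2+2\rho+6m^2)B^2$, it follows that $\ddot\chi\ge0$. \qed

\end{document}
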